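# A short proof of secure distributed optimal coordination for nonlinear cyber-physical systems, with a redesigned controller and monitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the secure distributed optimal coordination (DOC) theorem of An and Yang for uncertain strict-feedback systems under sensor attacks. The theorem is false for the controller printed with it, which can become undefined in finite time without any attack. We keep the plant, the optimizer and the countermeasure, replace the local controller and the attack monitor, and obtain the conclusions from two elementary estimates. The costs need only be convex and differentiable, and the attacks locally integrable. Each monitor needs bounds on its own subsystem's parameter and initial state. Attack-free subsystems are never flagged, and the physical outputs of flagged subsystems converge to preset secure states. If the unflagged subsystems form a connected undirected graph and their total cost has a minimizer, then their physical outputs converge to a common minimizer, and all states and inputs are bounded. The proof is short because each monitor tests the very inequality that convergence requires.

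**Key words:** cyber-physical systems, distributed optimization, attack diagnosis, adaptive control.

## 1 Introduction

In distributed optimal coordination, a network of physical systems must bring its outputs to a common minimizer of a sum of private costs. In a cyber-physical system (CPS), the optimization is carried out by remote agents that receive the outputs over vulnerable channels. A corrupted measurement can then spread through the optimizer to every plant.

Without physical dynamics, the problem is solved by the saddle-point flow of Wang and Elia [2], analysed for general convex costs by Gharesifard and Cortés [3]. One can run such a flow autonomously and let the plants track it [4,5]. The resulting cascade is easy to analyse, but its optimizer receives no measurements. Feedback between the two layers is treated by input-to-state stability and small gain in [6], and by adaptive backstepping in [7]. These works do not address attack diagnosis. Detection through an energy balance was proposed in [8], and [9] shows that an informed attacker may bypass detectors based on dissipativity.

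The closest work is that of An and Yang [1], where measured outputs drive the optimizer and the attacks are arbitrary. It asserts optimal consensus without attacks [1, Theorem 1], under undetected attacks [1, Theorem 3], and after detected attacks have been isolated [1, Theorem 4]. The argument uses a joint Lyapunov function, a splitting of each backstepping step into two loops, three auxiliary adaptive parameters, five lemmas on residuals and thresholds, and the convergence proof of [3].

These theorems cannot be proved literally, since Section 7 gives an attack-free counterexample for the printed controller. **What we prove is their conclusions, for the same plants, costs, optimizer and communication channels, with a different local controller and monitor.** Remarks 1 and 2 compare the statements. The simplification has three parts.

First, subtracting an integral of the tracking error from the dual variable turns the optimizer into the standard saddle-point flow with one additive input. The energy of the command velocity then grows at most *linearly* with the energy $E$ of a tracking residual.

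Second, adaptive backstepping with one adaptive gain bounds the *square* of $E$ in terms of the energy of the command velocity. Together the two estimates give $E^2\le C(1+E)$. Hence $E$ is bounded, with no condition linking the gains to the network.

Third, each agent can evaluate both sides of the second estimate, so we use it as the attack test. An attack-free subsystem always passes, and any subsystem that passes is covered by the convergence proof. Stealthy attacks therefore need no separate analysis.

The individual tools are classical. We use backstepping with one estimate per step [10], nonlinear damping [11], the adaptive gain of [12] (also present in [1]), the distance function and augmented Lagrangian of [3], and Opial's argument for convergence to a point [13].

## 2 Preliminaries

### 2.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. Solutions are understood in the sense of Carathéodory, and differential relations hold almost everywhere. Our results apply to every maximal solution, so uniqueness is not needed. The letter $C$ denotes finite constants independent of $t$.

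Besides local existence of solutions and Gronwall's inequality, we use two textbook facts. The gradient of a differentiable convex function on $\mathbb R^m$ is continuous and monotone. A uniformly continuous function in $L_2[t_0,\infty)$ tends to zero (Barbalat's lemma).

### 2.2 Graph theory

The agents communicate over an undirected graph $\mathcal G$ on $\{1,\dots,N\}$ with weights $w_{ij}=w_{ji}\ge0$. If $\mathcal L$ is the Laplacian of $\mathcal G$ or of an induced subgraph, then $L=\mathcal L\otimes I_m$ is symmetric and positive semidefinite. If that graph is connected, $\ker L$ consists of the vectors with equal blocks. The range of $L$ then consists of the vectors whose blocks sum to zero.

## 3 DOC architecture

As in [1], the $j$th plant is

$$
\begin{aligned}
\dot x_i^{(j)}&=x_{i+1}^{(j)}+\varphi_i^{(j)}(x_1^{(j)},\dots,x_i^{(j)})\,\theta_j,\qquad i=1,\dots,n,\\
x_{n+1}^{(j)}&:=\beta_ju^{(j)},\qquad y^{(j)}=x_1^{(j)}+a^{(j)}.
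\end{aligned}\tag{1}
$$

Here $x_i^{(j)}\in\mathbb R^m$, the constant vector $\theta_j$ is unknown, and $\beta_j$ is known and invertible. The matrix function $\varphi_i^{(j)}$ is known and of class $C^{n-i}$, as backstepping requires.

The local controller measures $x^{(j)}$ and receives a command $r^{(j)}$ from cyber agent $j$. That agent receives $y^{(j)}$ and exchanges data with its neighbours. Only the channel carrying $y^{(j)}$ from the plant is attacked. The attack $a^{(j)}$ is any locally integrable signal, which is what the optimizer's differential equation needs in order to make sense. It may be unbounded, discontinuous and chosen with full knowledge of the system.

**Objective.** A subsystem flagged as attacked should move to a preset state $y_s^{(j)}$. The set $\mathbf A$ of remaining subsystems should agree on a solution of

$$
\min_{s\in\mathbb R^m}\ \sum_{j\in\mathbf A}g^{(j)}(s),\tag{2}
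$$

where $g^{(j)}$ is known only to agent $j$.

**Assumption 1.** Each $g^{(j)}$ is convex and differentiable.

**Assumption 2.** The graph $\mathcal G$ is connected, and (2) has a solution for $\mathbf A=\{1,\dots,N\}$.

**Remark 1.** We make three conventions explicit.

- The existence of a minimizer is tacit in [1]. It is necessary for the conclusion.
- We state limits for the physical output $x_1^{(j)}$. It equals $y^{(j)}$ on an attack-free channel, whereas on an attacked channel the adversary chooses $y^{(j)}$.
- Bounds on signals may depend on the initial data, as in the argument for "uniform ultimate boundedness" in [1]. This is unavoidable, because the optimizer (3) below conserves $\sum_jv^{(j)}$.

## 4 Basic DOC without attacks

### 4.1 DOC control algorithm

The optimizer is that of [1, Eq. (5)]. With $\eta>0$ and $k=1+\eta$, each agent $j\in\mathbf A$ runs

$$
\begin{aligned}
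\dot r^{(j)}&=-\nabla g^{(j)}(r^{(j)})-\sum_{i\in\mathbf A}w_{ji}\big[v^{(j)}-v^{(i)}+k(y^{(j)}-y^{(i)})\big],\\
\dot v^{(j)}&=\sum_{i\in\mathbf A}w_{ji}(y^{(j)}-y^{(i)}).
\end{aligned}\tag{3}
$$

Until an alarm occurs, $\mathbf A=\{1,\dots,N\}$.

We describe the controller with the index $j$ omitted. Put

$$
\begin{gathered}
\dot q=x_1-r,\qquad \dot\rho=\|z_1\|^2,\qquad q(0)=0,\quad\rho(0)=0,\\
\alpha_0=r-q,\qquad z_i=x_i-\alpha_{i-1}\ \ (1\le i\le n),\qquad z_0=\rho z_1 .
\end{gathered}\tag{4}
$$

Suppose that $\alpha_{i-1}$ has been defined as a function of $r,q,\rho$ and of $x_l,\hat\theta_l$ for $l<i$, together with update laws for these $\hat\theta_l$. The chain rule gives

$$
\dot z_i=x_{i+1}+f_i+\Phi_i\theta+B_i\dot r,\tag{5}
$$

with the known functions

$$
\begin{gathered}
B_i=-\frac{\partial\alpha_{i-1}}{\partial r},\qquad
\Phi_i=\varphi_i-\sum_{l<i}\frac{\partial\alpha_{i-1}}{\partial x_l}\varphi_l,\\
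f_i=-\frac{\partial\alpha_{i-1}}{\partial q}\dot q-\frac{\partial\alpha_{i-1}}{\partial\rho}\dot\rho
-\sum_{l<i}\Big(\frac{\partial\alpha_{i-1}}{\partial x_l}x_{l+1}+\frac{\partial\alpha_{i-1}}{\partial\hat\theta_l}\dot{\hat\theta}_l\Big).
\end{gathered}
$$

For any $c_i>0$, define

$$
\alpha_i=-z_{i-1}-c_iz_i-f_i-\Phi_i\hat\theta_i-\tfrac12B_iB_i^Tz_i,\qquad
\dot{\hat\theta}_i=\Phi_i^Tz_i .\tag{6}
$$

Inductively, $\alpha_i$ is of class $C^{n-i}$. The control is $u=\beta^{-1}\alpha_n$. It uses neither $\dot r$ nor any information on the costs or the graph.

### 4.2 Convergence analysis

For the physical layer, let

$$
U=\rho^2+\sum_{i=1}^n\big(\|z_i\|^2+\|\theta-\hat\theta_i\|^2\big).
$$

The following lemma is proved in Appendix I.

**Lemma 1.** Consider a solution of (1), (4), (6) on $[t_0,t_1)$, with any locally absolutely continuous command $r$. Then

$$
U(t)\le U(t_0)+n\int_{t_0}^t\|\dot r\|^2d\tau .\tag{7}
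$$

If $r$ is bounded and $\dot r\in L_2[t_0,t_1)$, then $x$, $u$ and the controller states are bounded. If moreover $t_1=\infty$, then $x_1-r$ belongs to $L_2$ and tends to zero.

For the cyber layer, define

$$
\sigma^{(j)}(t)=\int_0^t(y^{(j)}-r^{(j)})\,d\tau,\qquad
E^{(j)}(t)=\int_0^t\|y^{(j)}-r^{(j)}+\sigma^{(j)}\|^2d\tau .\tag{8}
$$

All that the optimizer needs from plant $j$ is the inequality

$$
E^{(j)}(t)^2<\Omega^{(j)}+n\int_0^t\|\dot r^{(j)}\|^2d\tau\tag{9}
$$

for some constant $\Omega^{(j)}$. Being strict, it implies that $E^{(j)}(t)$ is finite.

If $a^{(j)}=0$ on $[0,t]$, then (4) and (8) give $\sigma^{(j)}=q^{(j)}$ and $E^{(j)}=\rho^{(j)}$ there. Since $\rho^2\le U$, inequality (7) shows that

$$
a^{(j)}=0\ \text{on }[0,t]\ \text{ and }\ \Omega^{(j)}>U^{(j)}(0)\quad\Longrightarrow\quad\text{(9) holds at time }t.\tag{10}
$$

The next lemma, proved in Appendix II, does not depend on how the signals $y^{(j)}$ are produced.

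**Lemma 2.** Let Assumption 1 hold, and let a fixed nonempty set $\mathbf A$ run (3) on $[t_0,t_1)$. Suppose that each $j\in\mathbf A$ has $\dot r^{(j)}\in L_2[0,t_0]$ and satisfies (9) on $[t_0,t_1)$. Suppose also that either

(i) $t_1<\infty$, or

(ii) $t_1=\infty$, the subgraph induced by $\mathbf A$ is connected, and (2) has a solution.

Then, on $[t_0,t_1)$ and for all $j\in\mathbf A$, the signals $r^{(j)},v^{(j)},\sigma^{(j)},E^{(j)}$ are bounded and $\dot r^{(j)}\in L_2$. In case (ii), all the $r^{(j)}$ converge to the same solution of (2).

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\eta>0$, and suppose there are no attacks. Then every solution of (1), (3), (4), (6) exists on $[0,\infty)$, and its states and inputs are bounded. All outputs $y^{(j)}$ converge to the same minimizer of $\sum_{j=1}^Ng^{(j)}$.

**Proof.** By (10), inequality (9) holds with $\Omega^{(j)}=U^{(j)}(0)+1$ on the maximal interval $[0,t_1)$. If $t_1$ were finite, Lemma 2(i) and Lemma 1 would bound the whole state, contradicting maximality. Hence $t_1=\infty$, and Lemma 2(ii) and Lemma 1 give the claims. ∎

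## 5 Distributed attack detection and isolation

Theorem 1 does not require the constants $\Omega^{(j)}$ to be known. To use (9) as a test, we need the following.

**Assumption 3.** Agent $j$ knows bounds on $\theta_j$ and on the initial state of its own subsystem.

This is part of the information used for the thresholds in [1], which depend on bounds for the unknown parameters and on the initial value of a network-wide Lyapunov function.

Since $U^{(j)}(0)$ is a continuous function of these data, agent $j$ can choose $\Omega^{(j)}>U^{(j)}(0)$. It knows $y^{(j)}$ and $r^{(j)}$, and it obtains $\dot r^{(j)}$ from (3). It can therefore evaluate (9), and **its monitor raises an alarm when (9) fails**.

**Theorem 2.** Under Assumption 3, an attack-free subsystem never raises an alarm, whatever attacks act on the other subsystems.

**Proof.** This is (10), which holds for every command $r^{(j)}$ that (3) can produce. ∎

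## 6 Secure countermeasure

The system runs in phases, during each of which $\mathbf A$ is fixed. A phase ends at the infimum of the times at which (9) fails for some $j\in\mathbf A$. Each agent whose failure times have this infimum is flagged, and we call that time $T^{(j)}$. The agent leaves $\mathbf A$, stops its optimizer and monitor, and sends the command

$$
r^{(j)}(t)=y_s^{(j)},\qquad t\ge T^{(j)}.\tag{11}
$$

Its local controller keeps running. This is the countermeasure analysed in the proof of [1, Theorem 4].

Let $\mathbf N_A$ be the set of agents that are eventually flagged, and let $\mathbf N_H$ be its complement.

**Assumption 4.** If $\mathbf N_H$ is nonempty, it induces a connected subgraph, and (2) has a solution for $\mathbf A=\mathbf N_H$.

We can now prove the main result.

**Theorem 3.** Let Assumptions 1 and 3 hold, let $\eta>0$, and let the attacks be locally integrable. Then every solution of (1), (3), (4), (6), with the test (9) and the countermeasure (11), exists on $[0,\infty)$, and $\mathbf N_H$ contains every attack-free subsystem. If Assumption 4 also holds, then:

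a) all plant, controller, optimizer and monitor states, and all control inputs, are bounded;

b) $x_1^{(j)}(t)\to y_s^{(j)}$ for every $j\in\mathbf N_A$;

c) there is a minimizer $y^\star$ of $\sum_{j\in\mathbf N_H}g^{(j)}$ such that $x_1^{(j)}(t)\to y^\star$ for every $j\in\mathbf N_H$;

d) every undetected attack $a^{(j)}$, $j\in\mathbf N_H$, belongs to $L_2[0,\infty)$.

**Proof.** A flagged subsystem is decoupled from the others and has a constant command. Lemma 1 with $t_0=T^{(j)}$ shows that it stays bounded, hence exists for all later times, and satisfies b).

Consider a phase that starts at $t_0$, with $\dot r^{(j)}\in L_2[0,t_0]$ for all $j\in\mathbf A$. This condition is trivial for the first phase. Suppose that the phase, or the solution, ends at a finite time $t_1$. All active agents satisfy (9) on $[t_0,t_1)$. By Lemma 2(i) and Lemma 1, their states and inputs are bounded and $\dot r^{(j)}\in L_2[0,t_1]$.

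The derivatives of the states are therefore integrable on $[t_0,t_1)$, so the states have limits at $t_1$ and the solution continues. Thus $t_1$ is an alarm time, and the next phase starts under the same condition.

There are at most $N$ alarms. Hence the last phase is an interval $[t_0,\infty)$ with $\mathbf A=\mathbf N_H$. By Theorem 2, this set contains all attack-free subsystems. If it is empty, there is nothing more to prove. Otherwise Lemma 2(ii) and Lemma 1 give a) and c).

Finally, let $j\in\mathbf N_H$. The identity

$$
E^{(j)}(t)=\|\sigma^{(j)}(t)\|^2+\int_0^t\big(\|\dot\sigma^{(j)}\|^2+\|\sigma^{(j)}\|^2\big)d\tau,\tag{12}
$$

obtained by expanding the square in (8), shows that $\dot\sigma^{(j)}\in L_2$. By Lemma 1, $a^{(j)}=\dot\sigma^{(j)}-(x_1^{(j)}-r^{(j)})\in L_2$. ∎

**Remark 2.** Theorem 1 gives the conclusion of [1, Theorem 1]. Theorem 3 gives that of [1, Theorem 4] and, when there is no alarm, that of [1, Theorem 3]. The condition $\eta>2(n-1)$ of [1] is not needed, nor are the higher derivatives of $g^{(j)}$ that appear in its controller.

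On the other hand, "detected" here refers to the test (9), and our controller carries $n$ estimates of $\theta_j$ instead of one. We claim no prescribed transient bound and no bound on the detection time. Neither is part of the three theorems just cited.

## 7 A counterexample for the printed controller

We show why the controller in [1, Eqs. (6)–(14)] had to be changed. Take two identical subsystems joined by an edge, with

$$
m=1,\quad n=2,\quad\varphi_1=\varphi_2=0,\quad\beta=1,\quad g^{(j)}(s)=s^2/2,
$$

and no attacks. Choose any $\eta$, unit controller gains, and the performance function $\delta(t)=1+e^{-t}$. From identical initial states the two subsystems remain identical, so the coupling terms vanish and $\dot r=-r$.

In this section only, $z_1=x_1-r$ and $z_2$ denote the errors of [1], and $\hat\mu$ is the last entry of its estimate $\hat\lambda$. The printed laws are defined for $|z_1|<\delta$ and read

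$$
\begin{aligned}
z_2&=x_2+r+(1+\hat\rho)z_1-\hat\pi+\tfrac12\ln\frac{\delta+z_1}{\delta-z_1},\\
\dot x_2&=-\Big(1+\hat\rho+\frac{\delta}{\delta^2-z_1^2}\Big)x_2-(2+\hat\mu)z_2+z_1+r,\\
\dot{\hat\rho}&=z_1^2,\qquad\dot{\hat\pi}=z_1,\qquad\dot{\hat\mu}=z_2^2 .
\end{aligned}
$$

Start from $r=3$, $z_1=2-\varepsilon$, $x_2=0$ and zero estimates, where $0<\varepsilon<1/3$. This meets the requirement $|z_1(0)|<\delta(0)$ of [1].

Suppose that the solution exists on $[0,\varepsilon]$, and put $h=\delta-z_1>0$. Let $T\le\varepsilon$ be the largest time such that $|x_2|\le1$ on $[0,T]$. On this interval $r\ge2$, so

$$
\dot h=\dot\delta-x_2-r\le-1,\qquad h(0)=\varepsilon .
$$

Also $|z_2|\le C|\ln h|$ there, with $C$ independent of $\varepsilon$. Hence

$$
\hat\mu(T)=\int_0^Tz_2^2\,dt\le C^2\int_0^\varepsilon(\ln s)^2ds\longrightarrow0\qquad(\varepsilon\to0).
$$

The displayed coefficient of $x_2$ is negative, so

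$$
|x_2(T)|\le\int_0^T\big[(2+\hat\mu)|z_2|+5\big]dt\longrightarrow0\qquad(\varepsilon\to0).
$$

For small $\varepsilon$ this forces $T=\varepsilon$. Then $h(\varepsilon)\le0$, a contradiction.

The closed loop therefore has no global solution, contrary to [1, Theorems 1 and 3]. The same example with $y_s^{(j)}=0$ contradicts [1, Theorem 4], since an alarm would immediately give $z_1=x_1>\delta$.

The argument is unchanged if the sign of $\dot{\hat\pi}$ is reversed, or if the term $-z_n$ in [1, Eq. (8)] is read as $-z_{n-1}$. The cause is that the inner-loop virtual control depends on $r$, and the resulting term in $\dot r$ is neither cancelled nor damped.

## 8 Conclusions

With the controller (4), (6) and the test (9), secure DOC under Assumptions 1, 3 and 4 follows from one estimate for each layer. The single inequality (9) closes the feedback loop, rules out false alarms and ensures that undetected attacks do not destroy convergence.

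## Appendix I

**Proof of Lemma 1.** Put $z_{n+1}=0$. Substituting (6) into (5) gives

$$
\dot z_i=z_{i+1}-z_{i-1}-c_iz_i+\Phi_i(\theta-\hat\theta_i)-\tfrac12B_iB_i^Tz_i+B_i\dot r .
$$

In $\dot U$, the update laws cancel the parameter errors. The sum $2\sum_iz_i^T(z_{i+1}-z_{i-1})$ telescopes to $-2\rho\|z_1\|^2$, which cancels the derivative of $\rho^2$. What remains is

$$
\dot U=\sum_{i=1}^n\big(-2c_i\|z_i\|^2-\|B_i^Tz_i\|^2+2z_i^TB_i\dot r\big)\le n\|\dot r\|^2 .
$$

This proves (7).

Now let $r$ be bounded and $\dot r\in L_2$. By (7), $\rho$ and all $z_i,\hat\theta_i$ are bounded. So is $q$, since $\dot q=-q+z_1$. The relations $x_i=z_i+\alpha_{i-1}$ then bound $x_1,\dots,x_n$ in turn, and $u=\beta^{-1}\alpha_n$ is bounded.

Let also $t_1=\infty$. Boundedness of $\rho$ means that $z_1\in L_2$. The derivative $\dot z_1$ is a bounded function minus $\dot r\in L_2$, so $z_1$ is uniformly continuous. By Barbalat's lemma, $z_1\to0$. The stable filter $\dot q=-q+z_1$ then gives $q\in L_2$ and $q\to0$. The same holds for $x_1-r=z_1-q$. ∎

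## Appendix II

**Proof of Lemma 2.** Stack the variables over $\mathbf A$, and let $L$ correspond to the induced subgraph. Write

$$
g(r)=\sum_{j\in\mathbf A}g^{(j)}(r^{(j)}),\qquad E=\sum_{j\in\mathbf A}E^{(j)},\qquad \ell=1+\|L\|.
$$

*Step 1: change of variable.* Put $\nu=v-L\sigma$ and $d=k\dot\sigma+L\sigma$. Since $y=r+\dot\sigma$, system (3) becomes

$$
\dot r=-\nabla g(r)-L(\nu+kr+d),\qquad\dot\nu=Lr .\tag{13}
$$

The identity (12), which uses only (8), gives

$$
\|\sigma(t)\|^2+\int_{t_0}^t\|d\|^2d\tau\le CE(t).\tag{14}
$$

*Step 2: the linear estimate.* Choose $(r^\circ,\nu^\circ)$ with $Lr^\circ=0$, and set $b=\nabla g(r^\circ)+L\nu^\circ$. In case (i), take $(0,0)$. In case (ii), let all blocks of $r^\circ$ equal one solution of (2). The blocks of $\nabla g(r^\circ)$ then sum to zero, so we can choose $\nu^\circ$ with $b=0$.

Let $\tilde r=r-r^\circ$ and $\tilde\nu=\nu-\nu^\circ$, and define

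$$
V=\tfrac12\|\tilde r\|^2+\tfrac12\|\tilde\nu\|^2,\qquad
G=g(r)+r^TL\nu+\tfrac k2r^TLr .
$$

We have $k\ge1$, $-2r^TLd\le r^TLr+d^TLd$ and $\|Lr\|^2\le\ell\,r^TLr$. With the monotonicity of $\nabla g$, these give

$$
\begin{aligned}
\dot V&=-\tilde r^T\big(\nabla g(r)-\nabla g(r^\circ)\big)-k\,r^TLr-r^TLd-b^T\tilde r\\
&\le-\tfrac1{2\ell}\|Lr\|^2+\tfrac\ell2\|d\|^2+\|b\|\|\tilde r\| .
\end{aligned}\tag{15}
$$

By (13), $\nabla_rG=-\dot r-Ld$ and $\nabla_\nu G=Lr=\dot\nu$. Therefore

$$
\dot G=-\|\dot r\|^2-\dot r^TLd+\|Lr\|^2\le-\tfrac12\|\dot r\|^2+\tfrac{\ell^2}2\|d\|^2+\|Lr\|^2 .\tag{16}
$$

Convexity also gives

$$
G-g(r^\circ)\ge b^T\tilde r+\tilde r^TL\tilde\nu\ge-\tfrac12\|b\|^2-(1+\ell)V .
$$

Hence $W=G-g(r^\circ)+4\ell V+\tfrac12\|b\|^2+1$ satisfies $W\ge1+V\ge\|\tilde r\|$. By (15) and (16),

$$
\dot W+\tfrac12\|\dot r\|^2+\|Lr\|^2\le3\ell^2\|d\|^2+4\ell\|b\|W .
$$

The factor $e^{4\ell\|b\|(t-t_0)}$ is bounded on $[t_0,t_1)$, because either $t_1<\infty$ or $b=0$. Gronwall's inequality and (14) thus yield

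$$
V(t)+\int_{t_0}^t\big(\|\dot r\|^2+\|Lr\|^2\big)d\tau\le C\big(1+E(t)\big).\tag{17}
$$

*Step 3: closing the loop.* Sum (9) over $\mathbf A$, and use (17) and $\dot r\in L_2[0,t_0]$:

$$
E(t)^2\le N\sum_{j\in\mathbf A}E^{(j)}(t)^2\le C\big(1+E(t)\big).
$$

Since $E(t)$ is finite, it is bounded. By (14) and (17), the signals $\sigma$, $r$, $\nu$ and $v=\nu+L\sigma$ are bounded, and $d$, $\dot r$ and $Lr$ belong to $L_2$.

*Step 4: convergence in case (ii).* The function $\|d\|^2+\|\dot r\|^2+\|Lr\|^2$ is integrable. It therefore tends to zero along some times $s_l\to\infty$ at which (13) holds. After passing to a subsequence, $(r,\nu)(s_l)$ converges to a point $(r^\infty,\nu^\infty)$. Continuity of $\nabla g$ gives

$$
Lr^\infty=0,\qquad\nabla g(r^\infty)+L\nu^\infty=0 .
$$

The first equation says that all blocks of $r^\infty$ equal one vector $y^\star$. Summing the blocks of the second gives $\sum_{j\in\mathbf A}\nabla g^{(j)}(y^\star)=0$, so $y^\star$ solves (2).

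Finally, apply (15) with $(r^\circ,\nu^\circ)=(r^\infty,\nu^\infty)$, for which $b=0$. Then

$$
\sup_{t\ge s_l}V(t)\le V(s_l)+\frac\ell2\int_{s_l}^\infty\|d\|^2d\tau\longrightarrow0\qquad(l\to\infty).
$$

Thus $r(t)\to r^\infty$. ∎
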